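# The Quadratic Cost of Reducing Sampling Error by Reweighting in Batch Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy sampling error corrected TD(0), or PSEC-TD(0), reweights a batch of transitions to compensate for actions that were sampled too often or too rarely. This paper determines how much reweighting can achieve with $d$ linear features on a family of two-action MDPs with independent random features. We allow all non-negative weights that do not depend on the rewards, and we measure the value error of the TD fixed point, averaged over the direction of the advantage function. For Gaussian or $\pm1$ features and $d\log d\ll n\ll d^2$ transitions, the best weights remove a vanishing fraction of the error of TD(0). Yet all of this error is policy sampling error, and Expected SARSA removes it completely with $O(d)$ transitions. For Gaussian features and $n/d^2\to\alpha$, we find the exact limiting fraction of the error that the best weights leave. It is given by Gardner's formula for the margin of a perceptron, and it vanishes if and only if $\alpha\ge1$.

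## 1 Introduction

Batch temporal difference (TD) learning (Sutton, 1988) fits a value function to a fixed set of transitions. Pavse et al. (2020) isolated one source of its error, *policy sampling error*: the action frequencies in the batch differ from the known action probabilities. Their algorithm, PSEC-TD(0), fits a policy $\hat\pi$ to the batch and multiplies each update by $\pi_e/\hat\pi$, where $\pi_e$ is the policy being evaluated. The correction needs neither action values nor a model, and it does not look at the rewards.

In their tabular experiments with deterministic dynamics, the correction removes the error once every transition has been seen. With function approximation the gains are smaller and depend on how $\hat\pi$ is trained, and the authors leave the best training procedure to future work. We ask how large the gain could be under *any* training procedure.

Consider two equally likely actions. With a table, a full correction gives the two actions the same total weight in each state, which is one equation per value parameter. With $d$ general features, it must give the two actions the same weighted second-moment matrix of the features, which is $d(d+1)/2$ equations. This count suggests that a full correction is expensive. It does not rule out a large partial correction, because the weights also change the matrix that TD inverts. We show that a partial correction is expensive too.

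Our results concern a two-action family with independent features and linear value and advantage functions. Errors are averaged over the direction of the advantage, and weights are non-negative and independent of the rewards. We make four contributions:

1. Prove that no reweighting improves on TD(0) by a constant factor when $d\log d\ll n\ll d^2$, for Gaussian or $\pm1$ features (Theorem 1).
2. Separate reweighting from action-value learning, which is exact on the same problems with $O(d)$ transitions (Proposition 1).
3. Compute the limiting error of the best reweighting for Gaussian features and $n\asymp d^2$, and give a convex program that approaches it (Theorem 2).
4. Show that, for Gaussian features and $n\to\infty$, a smooth policy model fitted at the parametric rate needs on the order of $d^2$ parameters to remove a constant fraction of the error (Theorem 3).

## 2 Background

This section fixes notation and defines the class of algorithms that we study.

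### 2.1 Notation and Definitions

We consider an episodic MDP with horizon $L\ge1$ and discount factor $\gamma\in[0,1]$. Each state $s$ has a feature vector $x(s)\in\mathbb R^d$, where $d\ge2$, and terminal states have feature vector zero. The state and action values of $\pi_e$ are $v^{\pi_e}$ and $q^{\pi_e}$. The mean squared value error of a parameter $w$ is

$$\operatorname{MSVE}(w)=\mathbf E\big[(v^{\pi_e}(s)-w^Tx(s))^2\big],$$

where $s$ follows the on-policy distribution over non-terminal states.

A batch consists of $n/L$ independent episodes of $\pi_e$. We number its transitions $1,\dots,n$ in order. Transition $i$ has features $x_i$, action $a_i$, reward $r_i$ and next features $x_i'$, which equal $x_{i+1}$ or zero. We put $y_i=x_i-\gamma x_i'$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the all-ones vector, and $t_+=\max(t,0)$.

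### 2.2 Reweighted Batch Linear TD(0)

Given weights $\rho_1,\dots,\rho_n$, each pass over the batch moves $w$ by a step size times

$$\sum_{i=1}^n\rho_i\,\big(r_i+\gamma w^Tx_i'-w^Tx_i\big)\,x_i. \tag{1}$$

**Definition 1 (Reweighting Rule).** A reweighting rule chooses $\rho\in[0,\infty)^n$ as a function of $\pi_e$, all states and actions in the batch, and independent randomness. It does not use the rewards.

Batch TD(0) is the rule $\rho=\mathbf 1$. PSEC-TD(0) is the rule $\rho_i=\pi_e(a_i|s_i)/\hat\pi(a_i|s_i)$. The definition covers every architecture and optimizer for $\hat\pi$, including early stopping on the likelihood of a validation batch. It also covers weights that correct the state distribution.

## 3 Fixed-Point Error of Reweighted TD(0)

In this section, we introduce MDPs in which policy sampling error is the only source of error, and we write that error as a function of the weights.

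**Definition 2 (Two-Action Family).** A state is a time step together with a feature vector. At each non-terminal step the feature vector is drawn afresh, either from $N(0,I_d)$ (*Gaussian features*) or uniformly from $\{\pm1\}^d$ (*sign features*). The policy $\pi_e$ picks $a\in\{\pm1\}$ uniformly. For an unknown $\theta\in\mathbb R^d$ and an unknown unit vector $\beta$,

$$R(s,a,s')=\theta^T\big(x(s)-\gamma x(s')\big)+a\,\beta^Tx(s).$$

With sign features the MDP is finite. In both cases,

$$v^{\pi_e}(s)=\theta^Tx(s),\qquad q^{\pi_e}(s,a)=\theta^Tx(s)+a\,\beta^Tx(s),\qquad \operatorname{MSVE}(w)=\|w-\theta\|^2 .$$

There is no approximation error. There is also no transition sampling error, since $R(s,a,s')+\gamma v^{\pi_e}(s')=q^{\pi_e}(s,a)$ for every $s'$.

Define

$$A_\rho=\sum_i\rho_i\,x_iy_i^T,\qquad B_\rho=\sum_i\rho_i\,a_i\,x_ix_i^T .$$

The direction (1) equals $A_\rho(\theta-w)+B_\rho\beta$. When $A_\rho$ is invertible, the fixed point is therefore $w=\theta+A_\rho^{-1}B_\rho\beta$.

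**Definition 3 (Fixed-Point Error).** The fixed-point error of $\rho$ is the MSVE of the fixed point, averaged over $\beta$ uniform on the unit sphere:

$$\mathcal E(\rho)=\frac1d\,\big\|A_\rho^{-1}B_\rho\big\|_F^2 .$$

We set $\mathcal E(\rho)=\infty$ if $A_\rho$ is singular.

In the singular case the iterates depend on $\theta$ only through $A_\rho\theta$, so their error is indeed unbounded over $\theta$. Note that $\mathcal E(\rho)$ is random through the states and actions of the batch.

Pavse et al. also study PSEC-TD-Estimate, which weights only the target $r_i+\gamma w^Tx_i'$. With $\Delta=\sum_i(\rho_i-1)x_ix_i^T$, its fixed points satisfy $(A_\rho-\Delta)(w-\theta)=B_\rho\beta+\Delta\theta$. If $\Delta=0$, the update is (1). Otherwise the error is unbounded over $\theta$. Our lower bounds thus hold for this variant in the worst case over $\theta$.

The family is easy for a method that learns action values. Batch Expected SARSA (van Seijen et al., 2009) fits $\hat q(s,a)=w^Tx(s)+a\,b^Tx(s)$ by TD updates with target $r+\gamma w^Tx(s')$.

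**Proposition 1.** *There is an absolute constant $C$ such that, for either feature distribution and $n\ge Cd$, the following holds with probability at least $1-Ce^{-d}$. For all $\theta$ and $\beta$, batch Expected SARSA with step size $1/n$ converges to $(w,b)=(\theta,\beta)$.*

The proof is in Appendix A.

## 4 Limits of Batch Linear PSEC-TD(0)

We now bound the error of the best weights for the realized states and actions. Such a bound applies to all reweighting rules at once.

### 4.1 No Gain Below a Quadratic Batch Size

**Theorem 1 (Lower Bound for All Weights).** *There is an absolute constant $C$ with the following property. Take either feature distribution, any $L$ and $\gamma$, and $Cd\log d\le n\le d^2/C$. Put*

$$\varepsilon=\sqrt{\frac dn}+\frac{\sqrt n}{d}\log\frac{d^2}{n}.$$

*With probability at least $1-Cd^{-10}$,*

$$(1-C\varepsilon)\,\frac dn\ \le\ \inf_{\rho\ge0}\mathcal E(\rho)\ \le\ \mathcal E(\mathbf 1)\ \le\ (1+C\varepsilon)\,\frac dn .$$

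For $d\log d\ll n\ll d^2$, ordinary TD(0) is therefore asymptotically the best reweighting rule, although Expected SARSA has zero error on the same batch.

The proof is in Appendix B. Its idea is that a small batch admits a quadratic classifier $x\mapsto x^TSx$ that fits the sampled actions with a large margin. Non-negative weights preserve a margin, so they cannot make $B_\rho$ small. The main work is to show that they cannot compensate by making $A_\rho$ large, even if they differ by many orders of magnitude.

### 4.2 The Exact Error of the Best Weights

Let $Z\sim N(0,1)$. For $0<\alpha<1$, let $\kappa_\alpha$ be the positive solution of

$$\mathbf E\,(\kappa+Z)_+^2=\frac1{2\alpha},$$

and let $\kappa_\alpha=0$ for $\alpha\ge1$. For $\alpha<1$ this is Gardner's (1988) formula for the best margin of a perceptron with $2\alpha$ randomly labeled examples per parameter. Define

$$\varphi(\alpha)=2\alpha\,\kappa_\alpha^2 .$$

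**Theorem 2 (Optimal Reweighting).** *Take Gaussian features and let $d\to\infty$ with $n/d^2\to\alpha\in(0,\infty)$. The horizon and discount factor may vary with $d$. Then, in probability,*

$$\frac nd\,\mathcal E(\mathbf 1)\to1\qquad\text{and}\qquad\frac{\inf_{\rho\ge0}\mathcal E(\rho)}{\mathcal E(\mathbf 1)}\to\varphi(\alpha).$$

*For each $\epsilon>0$ there is a reweighting rule, computed by a convex program, with the following properties with probability tending to one: its weights are positive, its error is at most $(\varphi(\alpha)+\epsilon)\,\mathcal E(\mathbf 1)$, and iteration (1) converges for all sufficiently small step sizes.*

The proof is in Appendices C and D. The table evaluates the formula.

| $n/d^2$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.75 | $\ge1$ |
|---|---|---|---|---|---|---|
| Fraction of TD(0) error that remains | 0.98 | 0.80 | 0.53 | 0.22 | 0.05 | 0 |

The near-optimal weights are a small perturbation of the dual variables of a support vector machine that predicts $a_i$ from $x_ix_i^T$. After rescaling, they have the PSEC form $\pi_e/\hat\pi$ for some policy $\hat\pi$. We do not claim that a maximum likelihood policy attains the curve.

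### 4.3 Size of the Policy Model

A large batch is not enough if the model for $\hat\pi$ is small. Call a policy model $\{\pi_\xi:\xi\in\mathbb R^p\}$ *smooth* if $\pi_0=\pi_e$ and, on a fixed neighborhood of zero, $\xi\mapsto\pi_e(a|s)/\pi_\xi(a|s)$ is continuously differentiable with gradient bounded by a square-integrable function of $(s,a)$.

**Theorem 3 (Lower Bound for Small Policy Models).** *Take Gaussian features, fix $d$, $L$, $\gamma$ and a smooth model with $p\ge1$ parameters, and let $n\to\infty$. Let $\rho$ be the PSEC weights of any reward-independent estimate $\hat\xi=O_P(n^{-1/2})$. Then $n\mathcal E(\mathbf 1)$ converges in distribution to a variable with mean $d+2$, while*

$$\liminf_{n\to\infty}\ n\,\mathbf E\,\mathcal E(\rho)\ \ge\ (d+2)\Big(1-\frac{d+2p}{d(d+2)}\Big).$$

The proof is in Appendix E. For example, a logistic policy on the same $d$ features removes at most a fraction $3/(d+2)$ of the limiting error.

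## 5 Related Work

We discuss prior work on estimated behavior policies, on action values, and on the probabilistic tools behind our proofs.

The closest work is Pavse et al. (2020). Their theory assumes that the observed states have linearly independent features, so it concerns at most $d$ distinct states. Our results address batches with many more states than features. Estimating a known sampling distribution lowers asymptotic variance in Monte Carlo integration (Henmi et al., 2007) and in importance sampling estimates of a policy's expected return (Hanna et al., 2019). Zhou et al. (2025) show that richer policy models lower that variance further at a cost in bias. Su et al. (2023) find a quadratic sample requirement for inverse propensity weighting with a logistic model. Theirs is a bias of one scalar estimator, which they reduce by a correction. Ours holds for all non-negative weights and arises because the whole value function is estimated.

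In tabular MDPs the model-based estimate, which is the fixed point of count-based PSEC, is asymptotically efficient (Yin and Wang, 2020). Uehara et al. (2020) show that state-value LSTD with the *true* importance ratios is inefficient compared with action-value methods. Estimated ratios close that gap for tables. Theorem 1 shows that with features no ratios close it, in our family, before $n\asymp d^2$. Pan and Schölkopf (2026) analyze advantage estimates as control variates for TD. Proposition 1 is an elementary instance of that mechanism and serves only as our baseline.

Gardner's formula was proved by Shcherbina and Tirozzi (2003), and Stojnic (2013) derived it from Gordon's inequality, as we do in Lemma 3. The endpoint $\alpha=1$ matches the classical threshold of two random points per dimension (Wendel, 1962), here in dimension about $d^2/2$. Replacing $x_ix_i^T$ by Gaussian matrices is central to work on ellipsoid fitting (Bandeira and Maillard, 2023; Misiakiewicz and Wen, 2026; Koehler and Sohn, 2026). Our Lemma 4 follows the universality method of Montanari and Saeed (2022) and Bandeira and Maillard, and we claim no novelty for it. The new steps are Lemmas 2 and 6, which tie the non-convex quantity $\|A_\rho^{-1}B_\rho\|_F$ to a margin from both sides.

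## 6 Summary and Discussion

With a table, reweighting and Expected SARSA reach the same values once every action has been observed in every state. With features they can be far apart. In our family Expected SARSA needs $O(d)$ transitions, while reweighting needs on the order of $d^2$ to remove a constant fraction of the $d/n$ error of TD(0). For Gaussian features, $\varphi$ is the exact limit of what tuning the policy model can achieve.

The results have limitations. First, the lower bounds concern the unregularized one-step fixed point with non-negative, reward-independent weights. Weights selected using rewards or measured value error are not covered. Second, they concern one family of MDPs, and structured features such as one-hot vectors are more favorable. Third, we prove the exact curve only for Gaussian features. Natural next steps are larger action sets, eligibility traces, and a formula for general feature distributions.

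## Appendix A. Matrix Notation and Standard Bounds

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with trace zero, with the Frobenius inner product. Its dimension is $D=d(d+1)/2-1$. Define

$$u_i=\frac{a_i}{\sqrt2}\Big(x_ix_i^T-\frac{\|x_i\|^2}{d}I\Big)\in\mathbb S,\qquad U\omega=\sum_i\omega_iu_i\quad(\omega\in\mathbb R^n).$$

For $S\in\mathbb S$ we have $(U^TS)_i=\langle S,u_i\rangle=a_ix_i^TSx_i/\sqrt2$. The matrix $\sqrt2\,U\omega$ is the traceless part of $B_\omega$, so

$$\|B_\omega\|_F^2=2\|U\omega\|_F^2+\frac{(\operatorname{tr}B_\omega)^2}{d},\qquad \|U\omega\|\le\sqrt2\,\|B_\omega\|. \tag{2}$$

The norm $\|U\|$ is the operator norm from $\mathbb R^n$ to $(\mathbb S,\|\cdot\|_F)$. For an index set $\mathcal I$, the matrices $X_{\mathcal I}$ and $Y_{\mathcal I}$ have rows $x_i^T$ and $y_i^T$, $i\in\mathcal I$.

Positive constants $c,C$ may change from line to line. When we assume $n\le\Lambda d^2$, they may depend on $\Lambda$. They never depend on $L$ or $\gamma$. We use the Bernstein and Hanson–Wright inequalities and singular value bounds for sub-Gaussian matrices as in Vershynin (2018). We also use the following result.

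**Restricted isometry** (Adamczak et al., 2011, Theorem 3.3 with $r=1$). Let $V_1,\dots,V_N$ be independent centered vectors in $\mathbb R^p$ whose marginals in unit directions have sub-exponential norm at most $K$. Let $k\le\min(N,p)$ and $\vartheta\in(0,1)$. Except with probability $Ce^{-c\sqrt k}+2\Pr(\max_i|\|V_i\|^2/p-1|\ge\vartheta)$, every $k$-sparse unit vector $\omega$ satisfies

$$\Big|\frac1p\Big\|\sum_i\omega_iV_i\Big\|^2-1\Big|\le C_K\sqrt{\frac kp}\,\log\frac{eN\sqrt p}{k^{3/2}}+\vartheta. \tag{3}$$

**Proof of Proposition 1.** The vectors $\psi_i=(x_i,a_ix_i)\in\mathbb R^{2d}$ are independent, isotropic and sub-Gaussian. For fixed unit vectors $v,v'$, the variables $(v^T\psi_i)(v'^Tx_i')$ are centered and sub-exponential. They are independent over even $i$ and over odd $i$. Bernstein's inequality and a union bound over $1/4$-nets give, for $n\ge d$ and with probability at least $1-Ce^{-d}$,

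$$\Big\|\sum_i\psi_i\psi_i^T-nI\Big\|+\Big\|\sum_i\psi_ix_i'^T\Big\|\le C\sqrt{nd}. \tag{4}$$

The Expected SARSA direction is $M\big((\theta,\beta)-(w,b)\big)$, where $M=\sum_i\psi_i(\psi_i-\gamma(x_i',0))^T$. For $n\ge Cd$, (4) gives $\|I-M/n\|\le1/2$. Each pass therefore at least halves the distance to $(\theta,\beta)$. ∎

**Lemma 1.** *Let $d\le n\le\Lambda d^2$, and let $k_0=\lfloor c_0d/\log d\rfloor$ for a small constant $c_0$. With probability at least $1-Cd^{-10}$, all of the following hold.*

*(a) For all $i,j$, $\ |x_i^Tx_j-d\cdot1\{i=j\}|\le C\sqrt{d\log d}$.*

*(b) For every set $\mathcal I$ of $k\ge1$ indices, $\|X_{\mathcal I}\|^2$ and $\|Y_{\mathcal I}\|^2$ are at most $C(d+k\log(en/k))$. If $k\le k_0$, they are at most $Cd$, and $X_{\mathcal I}X_{\mathcal I}^T\succeq(d/2)I$.*

*(c) $\|U\|\le Cd$, and for all $\omega\in\mathbb R^n$,*

$$\|U\omega\|_F\ge cd\|\omega\|-\frac{Cd}{\sqrt n}\|\omega\|_1,\qquad \Big\|A_\omega-\Big(\sum_i\omega_i\Big)I\Big\|_F\le Cd\|\omega\|.$$

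*(d) $\|A_{\mathbf 1}-nI\|+\|B_{\mathbf 1}\|\le C\sqrt{nd}$ and $|\operatorname{tr}B_{\mathbf 1}|\le Cd\sqrt{n\log d}$.*

*(e) If $d\log d\le n\le d^2/4$, then $\|U^TU/D-I\|\le C(\sqrt n/d)\log(d^2/n)$.*

*Proof.* We may assume that $d$ is large. Part (a) is Bernstein's inequality with a union bound. Part (b) follows from the singular value bounds and a union bound over the at most $(en/k)^k$ sets of each size $k$. For $Y_{\mathcal I}$, use that each $x_i'$ is $x_{i+1}$ or zero. Part (d) follows from (4) and from Hoeffding's inequality for $\sum_ia_i\|x_i\|^2$ given the features.

For (c), apply (3) to four families: the $u_i$ with $p=D$; the matrices $x_ix_i^T-I$ with $p=d^2$; and the matrices $x_ix_{i+1}^T$ for even $i$ and for odd $i$, with $p=d^2$. Each family is independent and centered, and its marginals are sub-exponential by Hanson–Wright. By (a) we may take $\vartheta=C\sqrt{\log d/d}$. For $k=\min(N,\lfloor c_1d^2\rfloor)$ with $c_1$ small, the right side of (3) is at most $1/2$.

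Since $k\ge cN$, each family splits into boundedly many blocks of size at most $k$. This gives both upper bounds in (c). For the lower bound, write $\omega=\omega'+\omega''$, where $\omega'$ keeps the $k$ entries of largest magnitude. Then $\|\omega''\|\le\|\omega\|_1/\sqrt k$ and

$$\|U\omega\|_F\ge cd\|\omega'\|-Cd\|\omega''\|\ge cd\|\omega\|-Cd\|\omega''\|.$$

Part (e) is (3) for the $u_i$ with $k=N=n$. ∎

## Appendix B. From a Margin to a Lower Bound

**Lemma 2.** *There is a constant $C_0$ with the following property. Let $C_0d\log d\le n\le\Lambda d^2$, put $\tau=2d/\sqrt n$, and suppose the conclusions of Lemma 1 hold. Suppose that $S\in\mathbb S$ and $\kappa>0$ satisfy*

$$\|S\|_F\le1,\qquad\|S\|\le\eta,\qquad\|(\kappa\mathbf 1-U^TS)_+\|\le\delta d .$$

*Then every $\rho\ge0$ with $A_\rho$ invertible satisfies*

$$\|A_\rho^{-1}B_\rho\|_F\ \ge\ \min\big\{\tau,\ \sqrt2\,\kappa-C\tau(\delta+\eta\tau)\big\}.$$

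*Proof.* Put $G=A_\rho^{-1}B_\rho$ and assume $\|G\|_F\le\tau$. The identity $B_\rho=A_\rho G$ reads

$$\sum_i\rho_i\,x_i\,\big(a_ix_i-G^Ty_i\big)^T=0. \tag{5}$$

Let $\epsilon$ be a small constant, fixed in Step 3. Until then, $C$ does not depend on $\epsilon$. Choose $C_0$ so large that $\tau^2\le\epsilon^5k_0$.

*Step 1: discard a few transitions.* Let $J=\{i:\|G^Ty_i\|>\epsilon\sqrt d\}$. For $\mathcal I\subseteq J$ with $|\mathcal I|\le k_0$, Lemma 1(b) gives

$$|\mathcal I|\,\epsilon^2d\le\|Y_{\mathcal I}G\|_F^2\le Cd\tau^2 .$$

So $|\mathcal I|\le C\tau^2/\epsilon^2\le C\epsilon^3k_0<k_0$. Thus $J$ has no subset of size $k_0$, and the same bound holds for $|J|$.

Let $P$ be the orthogonal projection onto the span of $\{x_j:j\in J\}$. Then $\|P\|_F\le C\tau/\epsilon$. For $i\notin J$, Lemma 1(a,b) gives

$$\|Px_i\|^2\le\frac2d\|X_Jx_i\|^2\le C|J|\log d\le\epsilon^2d .$$

Since $A_\rho$ has rank $d>|J|$, some weight outside $J$ is positive. Let $\omega$ be the restriction of $\rho$ to the complement of $J$, scaled so that $\|\omega\|_1=1$. Multiplying (5) on the left by $I-P$ removes the terms in $J$, whatever their weights:

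$$(I-P)B_\omega=(I-P)A_\omega G. \tag{6}$$

*Step 2: bound two products.* We claim that

$$\|A_\omega G\|_F+\|B_\omega P\|_F\le C\epsilon d\|\omega\|+C\tau/\epsilon^3. \tag{7}$$

Both matrices have the form $\sum_i\omega_ix_iz_i^TM$, with $(z_i,M)=(y_i,G)$ or $(a_ix_i,P)$. In both cases $\|M\|_F\le C\tau/\epsilon$, and $\|M^Tz_i\|\le\epsilon\sqrt d$ whenever $\omega_i>0$.

Let $\mathcal I$ index the $k_0$ largest entries of $\omega$. Their contribution has Frobenius norm at most

$$\|X_{\mathcal I}\|\Big(\sum_{i\in\mathcal I}\omega_i^2\|M^Tz_i\|^2\Big)^{1/2}\le C\epsilon d\|\omega\|.$$

The other entries are at most $\|\omega\|/\sqrt{k_0}$. Let $k(t)$ be the number of them that exceed $t$. Then $k(t)\le\min(1/t,\|\omega\|^2/t^2)$, and splitting the integral at $t=\|\omega\|^2$ gives $\int_0^\infty k(t)^{3/4}\,dt\le6\|\omega\|^{1/2}$.

Write $\omega_i=\int_0^\infty1\{\omega_i>t\}\,dt$ and apply Lemma 1(b) to each level set. Since $k\log(en/k)\le Cn^{1/4}k^{3/4}$,

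$$\Big\|\sum_{i\notin\mathcal I}\omega_ix_iz_i^T\Big\|\le\frac{Cd\|\omega\|}{\sqrt{k_0}}+C\big(\sqrt n\,\|\omega\|\big)^{1/2}.$$

Multiply by $\|M\|_F$. The first term becomes at most $C\epsilon d\|\omega\|$, because $\tau^2\le\epsilon^5k_0$. Since $\tau\sqrt n=2d$, the second becomes at most

$$\frac C\epsilon\big(\tau d\|\omega\|\big)^{1/2}\le\epsilon d\|\omega\|+\frac{C\tau}{\epsilon^3}.$$

This proves (7).

*Step 3: the remaining weights are spread out.* By Lemma 1(c), (2), (6), the symmetry of $B_\omega$, and (7),

$$cd\|\omega\|-C\tau\le\|B_\omega\|_F\le\|A_\omega G\|_F+\|B_\omega P\|_F\le C\epsilon d\|\omega\|+C\tau/\epsilon^3 .$$

Fix $\epsilon$ small enough for Step 1 and for $C\epsilon\le c/2$, and absorb it into the constants. We obtain the first bound below, and the others follow from (7), Lemma 1(c) and Step 1:

$$d\|\omega\|\le C\tau,\qquad\|PB_\omega\|_F\le C\tau,\qquad\|A_\omega-I\|_F\le C\tau,\qquad\|P\|_F\le C\tau. \tag{8}$$

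*Step 4: test against $S$.* Rewrite (6) as

$$B_\omega=(I-P)G+(I-P)(A_\omega-I)G+P(PB_\omega).$$

The nuclear norm of a product of two matrices is at most the product of their Frobenius norms. By (8), the last two terms have nuclear norm at most $C\tau^2$. Hence

$$\langle S,B_\omega\rangle\le\|G\|_F+C\eta\tau^2 .$$

On the other hand, $\omega\ge0$ and $\|\omega\|_1=1$, so

$$\langle S,B_\omega\rangle=\sqrt2\sum_i\omega_i\langle S,u_i\rangle\ge\sqrt2\,\big(\kappa-\delta d\|\omega\|\big)\ge\sqrt2\,\kappa-C\tau\delta .$$

The two displays prove the lemma. ∎

**Proof of Theorem 1.** Work on the event of Lemma 1 with $\Lambda=1$. Take $S=U\mathbf 1/\|U\mathbf 1\|_F$ and $\kappa=\sqrt{D/n}$. By Lemma 1(e),

$$\|U\mathbf 1\|_F^2=nD\,(1+O(\varepsilon)),\qquad\|U^TS-\kappa\mathbf 1\|\le C\varepsilon d .$$

By (2) and Lemma 1(d), $\|S\|\le C/\sqrt d$. Lemma 2 therefore applies with $\delta\le C\varepsilon$ and $\eta\tau\le C\sqrt{d/n}\le C\varepsilon$. Since $\sqrt2\kappa\ge d/\sqrt n$, every $\rho\ge0$ with $A_\rho$ invertible has $\|A_\rho^{-1}B_\rho\|_F\ge(1-C\varepsilon)\,d/\sqrt n$. This gives the lower bound.

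For the upper bound, (2) and Lemma 1(d) give $\|B_{\mathbf 1}\|_F^2=nd^2(1+O(\varepsilon))$ and $\|A_{\mathbf 1}/n-I\|\le C\varepsilon$. ∎

## Appendix C. The Margin of a Quadratic Classifier

In Appendices C and D, features are Gaussian and $n/d^2\to\alpha$, so $D/n\to1/(2\alpha)$. The $u_i$ are then isotropic in $\mathbb S$. We fix $\kappa>0$, and constants may depend on $\alpha$ and $\kappa$. "With high probability" means with probability tending to one.

We use two losses:

$$\ell_2(t)=\tfrac12t_+^2,\qquad h(t)=\max_{0\le\omega\le1}\big(\omega t-\tfrac12\omega^2\big).$$

Both are convex and satisfy $0\le\ell(t)\le t^2/2$ and $|\ell'(t)|\le|t|$. Also $h'(t)=\min(t_+,1)$ and $h(t)\le t\,h'(t)\le|t|$.

Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb S$. Define

$$\mathcal L_\ell(S)=\frac1n\sum_i\ell\big(\kappa-\langle S,u_i\rangle\big),\qquad\mathcal L^g_\ell(S)=\frac1n\sum_i\ell\big(\kappa-\langle S,g_i\rangle\big).$$

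Let $\mathcal B=\{S\in\mathbb S:\|S\|_F\le1\}$ and $\mathcal B_\eta=\{S\in\mathcal B:\|S\|\le\eta\}$.

**Gordon's inequality** (in the form of Thrampoulidis et al., 2015). Let the matrix $\Gamma$ and the vectors $z,z'$ have independent $N(0,1)$ entries. For compact sets $\mathcal P,\mathcal Q$, continuous $f$, and real $t$,

$$\Pr\Big(\min_{p\in\mathcal P}\max_{q\in\mathcal Q}\{q^T\Gamma p+f(p,q)\}<t\Big)\le2\Pr\Big(\min_{p\in\mathcal P}\max_{q\in\mathcal Q}\{\|p\|z^Tq+\|q\|z'^Tp+f(p,q)\}\le t\Big).$$

We call the min-max on the right the auxiliary value, and we identify $\mathbb S$ with $\mathbb R^D$.

**Lemma 3.** *(a) If $\kappa<\kappa_\alpha$ and $\eta=d^{-1/4}$, then $\mathbf E\min_{\mathcal B_\eta}\mathcal L^g_{\ell_2}\to0$.*

*(b) If $\kappa>\kappa_\alpha$, there is $c_\kappa>0$ such that $\min_{\mathcal B}\mathcal L^g_h\ge2c_\kappa$ with high probability.*

*Proof.* (a) Let $p=\omega$ range over non-negative unit vectors, let $q$ range over the unit sphere of $\mathbb S$, and take $f=-\kappa\|\omega\|_1$. The auxiliary value is at least $\|z\|-\|(\kappa\mathbf 1-z')_+\|$. This is positive with high probability, because $\mathbf E(\kappa+Z)_+^2<1/(2\alpha)$.

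So, with high probability, the convex hull of the $g_i$ is at distance at least $\kappa$ from the origin. The unit vector $S$ pointing to its nearest point then has $\langle S,g_i\rangle\ge\kappa$ for all $i$. By rotation invariance in $\mathbb S$, this $S$ is uniform on the unit sphere. It is thus distributed as $g_1/\|g_1\|_F$, whose operator norm is $O_P(d^{-1/2})$. The minimum is therefore zero with high probability, and it never exceeds $\kappa^2/2$.

(b) Let $p=S\in\mathcal B$, $q=\omega\in[0,1]^n$ and $f=\kappa\|\omega\|_1-\|\omega\|^2/2$. The min-max on the left has the law of $n\min_{\mathcal B}\mathcal L^g_h$. Put $e_i=\min\{(\kappa+z_i)_+,K\}$, with $K$ so large that $\mathbf Ee_i^2>1/(2\alpha)$, and choose $\omega=te$ with $0<t\le1/K$. For $\|S\|_F=r$, the auxiliary objective is at least

$$t\big[\kappa\|e\|_1+r\,(z^Te-\|e\|\|z'\|)\big]-t^2\|e\|^2/2 .$$

The bracket is affine in $r\in[0,1]$, and $(\kappa\mathbf 1+z)^Te\ge\|e\|^2$. So it is at least $\min\{\kappa\|e\|_1,\ \|e\|(\|e\|-\|z'\|)\}$, which exceeds $cn$ with high probability. Since $\|e\|^2\le K^2n$, a small constant $t$ finishes the proof. ∎

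**Lemma 4.** *For $\ell\in\{\ell_2,h\}$ and any deterministic sequence $\eta\to0$,*

$$\mathbf E\min_{\mathcal B_\eta}\mathcal L_\ell-\mathbf E\min_{\mathcal B_\eta}\mathcal L^g_\ell\to0 .$$

*Proof.* If $S\in\mathbb S$ has eigenvalues $\lambda_j$, then $\langle S,u_1\rangle$ is distributed as $a_1\sum_j\lambda_j(Z_j^2-1)/\sqrt2$ with independent standard normal $Z_j$. Also $\sum_j|\lambda_j|^3\le\|S\|\,\|S\|_F^2$.

Fix $k$ and take any sequence of $k$-tuples $S_1,\dots,S_k\in\mathcal B_\eta$. Along a subsequence their Gram matrix converges. Along that subsequence, Lyapunov's central limit theorem and the Cramér–Wold device show that $(\langle S_j,u_1\rangle)_j$ and $(\langle S_j,g_1\rangle)_j$ have the same Gaussian limit. Hence the expectations of any fixed bounded continuous function of these two vectors differ by $o(1)$, uniformly over tuples.

Fix $b>0$. For a probability measure $\mu$ on $\mathcal B_\eta$, put

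$$W_\mu(u)=\int e^{-b\,\ell(\kappa-\langle S,u\rangle)}\,d\mu(S)\in(0,1].$$

By the previous paragraph, each moment of $W_\mu(u_1)$ differs from that of $W_\mu(g_1)$ by $o(1)$, uniformly in $\mu$. By polynomial approximation on $[0,1]$, the same holds for the expectation of $\min(-\log W_\mu,T)$, for each fixed $T$. Jensen's inequality gives $0\le-\log W_\mu\le b\int\ell\,d\mu$, so $\mathbf E(\log W_\mu)^2\le Cb^2$ in both cases. Letting $T\to\infty$,

$$\sup_\mu\big|\mathbf E\log W_\mu(u_1)-\mathbf E\log W_\mu(g_1)\big|\to0. \tag{9}$$

Let $\mathcal N\subset\mathcal B_\eta$ be a $\delta$-net in Frobenius norm with $|\mathcal N|\le(3/\delta)^D$. The soft minimum

$$\Phi=-\frac1{bn}\log\sum_{S\in\mathcal N}e^{-bn\mathcal L_\ell(S)}$$

is within $C\log(3/\delta)/b$ of $\min_{\mathcal N}\mathcal L_\ell$. Replace the $u_i$ by the $g_i$ one at a time. Each replacement changes $\mathbf E\Phi$ by at most $1/(bn)$ times the supremum in (9): take $\mu$ to be the Gibbs measure on $\mathcal N$ defined by the other $n-1$ terms. The total change is $o(1)$.

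Finally, $\mathcal L_\ell$ is Lipschitz on $\mathcal B$ with constant $\|U\|(\kappa\sqrt n+\|U\|)/n$. We have $\mathbf E\|U\|^2\le Cn$. On the event of Lemma 1 this follows from part (c), and off that event it follows from $\|U\|^2\le\sum_i\|u_i\|_F^2$ and Cauchy–Schwarz. The same bound is standard for the $g_i$. The difference in the lemma is therefore at most $C\delta+C\log(3/\delta)/b+o(1)$ in absolute value. Let $d\to\infty$, then $b\to\infty$, then $\delta\to0$. ∎

For a compact set $\mathcal K\subseteq\mathcal B$, a number $\lambda\ge0$, and a function $f$ with values $f_i=f(x_i,a_i,x_i')$, define

$$F(f)=\min_{S\in\mathcal K}\Big\{\frac1n\sum_ih\big(\kappa+f_i-\langle S,u_i\rangle\big)+\frac\lambda2\|S\|_F^2\Big\}. \tag{10}$$

**Lemma 5.** *If $|f|\le1$ and $0<\epsilon\le1$, then $\Pr(|F(f)-\mathbf EF(f)|>\epsilon)\le2e^{-cn\epsilon^2}$.*

*Proof.* Let $F_{-i}$ be the minimum in (10) with the $i$th term removed and $f_{i-1}$ set to zero, and let $S_{-i}$ be a minimizer. Neither depends on $(x_i,a_i)$. Since $h$ is 1-Lipschitz and $0\le h(t)\le|t|$,

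$$-1\le n\,(F-F_{-i})\le\kappa+2+|\langle S_{-i},u_i\rangle| .$$

Given the other samples, the right side has sub-exponential norm at most $C$.

Reveal the pairs $(x_i,a_i)$ in order, and let $\mathbf E_i$ denote expectation given the first $i$ of them. The martingale difference of $F$ is $\Delta_i=(\mathbf E_i-\mathbf E_{i-1})(F-F_{-i})$. By Jensen's inequality, $n\Delta_i$ is conditionally sub-exponential with norm at most $C$. Hence $\mathbf E_{i-1}e^{tn\Delta_i}\le e^{Ct^2}$ for $|t|\le c$, and Chernoff's bound completes the proof. ∎

## Appendix D. Error of the Optimal Weights

This appendix proves Theorem 2.

### D.1 Error of TD(0)

By Lemma 1(a), $\sum_i\|u_i\|_F^2=nD(1+o_P(1))$. The sum $\sum_{i\ne j}\langle u_i,u_j\rangle$ has mean zero and variance $2n(n-1)D$. So $\|U\mathbf 1\|_F^2=nD(1+o_P(1))$. By (2) and Lemma 1(d), $\mathcal E(\mathbf 1)=(1+o_P(1))\,d/n$. It remains to show that

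$$\inf_{\rho\ge0}\|A_\rho^{-1}B_\rho\|_F\to\sqrt2\,\kappa_\alpha\quad\text{in probability},$$

and to construct the rule.

### D.2 Lower Bound

There is nothing to prove for $\alpha\ge1$. Let $\alpha<1$ and $0<\kappa<\kappa_\alpha$, and put $\eta=d^{-1/4}$. By Lemmas 3(a) and 4, the minimizer $S$ of $\mathcal L_{\ell_2}$ on $\mathcal B_\eta$ satisfies

$$\|(\kappa\mathbf 1-U^TS)_+\|^2=2n\mathcal L_{\ell_2}(S)=o_P(d^2).$$

Lemma 2 bounds the infimum below by $\min\{\tau,\sqrt2\kappa-o_P(1)\}$. Jensen's inequality gives $2\kappa_\alpha^2\le1/\alpha$, while $\tau^2\to4/\alpha$, so the second entry is the smaller one. Now let $\kappa\uparrow\kappa_\alpha$.

### D.3 Construction of the Weights

Fix $\kappa>\kappa_\alpha$, and set $\lambda=c_\kappa$ from Lemma 3(b). Let $S^*$ be the unique minimizer of the convex program (10) with $\mathcal K=\mathcal B$ and $f=0$. Define

$$\omega_i=h'\big(\kappa-\langle S^*,u_i\rangle\big)\in[0,1],\qquad\bar\omega=\frac1n\sum_i\omega_i .$$

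The optimality condition is

$$U\omega/n=\nu S^*\quad\text{for some }\nu\ge\lambda,\text{ with }\nu=\lambda\text{ if }\|S^*\|_F<1. \tag{11}$$

These weights depend on the whole batch. The next lemma shows that they nevertheless favor no direction in feature space.

**Lemma 6.** *In probability, $\|(A_\omega+A_\omega^T)/(2n)-\bar\omega I\|\to0$ and $\|B_\omega\|/n\to0$.*

*Proof.* For $|f|\le T$ and real $t$,

$$0\le F(tf)-F(0)-\frac tn\sum_i\omega_if_i\le\frac{t^2T^2}{2}. \tag{12}$$

The upper bound comes from evaluating (10) at $S^*$, since $h'$ is 1-Lipschitz. For the lower bound, replace each term of (10) by its tangent at $S=S^*$, $t=0$, and use $\langle\lambda S^*-U\omega/n,\,S-S^*\rangle\ge0$ for $S\in\mathcal B$.

Fix $\epsilon\in(0,1)$ and a unit vector $v$. Let $e_i=(v^Tx_i)(v^Ty_i)$, and let $f_i$ be $e_i$ clipped to $[-T,T]$. Choose the constant $T\ge1$ so that $\mathbf E|e_i-f_i|\le\epsilon$. Bernstein's inequality over even and odd $i$ gives $\frac1n\sum_i|e_i-f_i|\le2\epsilon$, except with probability $Ce^{-c_\epsilon n}$.

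Take $t=\epsilon/T^2$ in (12), and apply Lemma 5 to $F(tf)$ and $F(0)$ with deviation $\epsilon t/2$. Except with probability $Ce^{-c_\epsilon n}$,

$$\big|v^TA_\omega v/n-\mu\big|\le4\epsilon,\qquad\text{where }\mu=\big(\mathbf EF(tf)-\mathbf EF(0)\big)/t .$$

Rotating all features by one orthogonal matrix preserves their joint law, and conjugation by that matrix preserves $\mathcal B$. So $\mu$ does not depend on $v$. Since $n/d\to\infty$, we may take a union bound over a $1/4$-net of at most $9^d$ unit vectors. With high probability,

$$\big\|(A_\omega+A_\omega^T)/(2n)-\mu I\big\|\le8\epsilon .$$

By Lemma 1(a), $\operatorname{tr}A_\omega/(nd)=\bar\omega+o_P(1)$. Hence $|\mu-\bar\omega|\le8\epsilon+o_P(1)$, and the first claim follows.

The same argument with $e_i=a_i(v^Tx_i)^2$ gives a deterministic $\mu'$ such that $\|B_\omega/n-\mu'I\|\le8\epsilon$ with high probability. Flipping all actions negates $S^*$, preserves $\omega$, and negates $B_\omega$. Therefore $\|B_\omega/n+\mu'I\|\le8\epsilon$ also holds with high probability. Together these give $\|B_\omega\|/n\le8\epsilon$. ∎

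By (11), (2) and Lemma 6, $\|S^*\|\le\sqrt2\|B_\omega\|/(\lambda n)\to0$ in probability. So there is a deterministic sequence $\eta\to0$ such that $S^*\in\mathcal B_\eta$ with high probability. Lemmas 3(b) and 4 give $\liminf\mathbf E\min_{\mathcal B_\eta}\mathcal L_h\ge2\lambda$. Lemma 5, applied on $\mathcal B_\eta$ with no penalty and $f=0$, then gives $\mathcal L_h(S^*)\ge\lambda$ with high probability. Using $h(t)\le t\,h'(t)$ and (11),

$$\lambda\le\frac1n\sum_i\omega_i\big(\kappa-\langle S^*,u_i\rangle\big)=\kappa\bar\omega-\nu\|S^*\|_F^2 .$$

By (11), either $\|S^*\|_F=1$ or $\nu=\lambda$. In both cases $\nu\|S^*\|_F\le\nu\|S^*\|_F^2+\lambda$. Thus, with high probability,

$$\bar\omega\ge\lambda/\kappa\qquad\text{and}\qquad\|U\omega\|_F\le\kappa\,n\bar\omega. \tag{13}$$

It remains to control the trace term in (2). Put $\sigma=\operatorname{tr}B_\omega/\sum_i\|x_i\|^2$, which is $o_P(1)$ by Lemma 6. The rule is

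$$\rho_i=\omega_i-\sigma a_i+|\sigma|+1/n>0 .$$

Then $\operatorname{tr}B_\rho=(|\sigma|+1/n)\operatorname{tr}B_{\mathbf 1}$, so $(\operatorname{tr}B_\rho)^2/d=o_P(n^2)$ by Lemma 1(d). Since $\max_i|\rho_i-\omega_i|=o_P(1)$, Lemma 1(b,c) gives $\|A_\rho-A_\omega\|=o_P(n)$ and $\|U(\rho-\omega)\|_F=o_P(n)$. Combining these facts with (2), (13) and Lemma 6,

$$\|B_\rho\|_F\le\big(\sqrt2\kappa+o_P(1)\big)\,n\bar\omega,\qquad\tfrac12(A_\rho+A_\rho^T)\succeq\big(1-o_P(1)\big)\,n\bar\omega\,I .$$

Hence $\|A_\rho^{-1}B_\rho\|_F\le\sqrt2\kappa+o_P(1)$. With high probability the symmetric part of $A_\rho$ is positive definite, so iteration (1) is a contraction for all sufficiently small step sizes. Taking $\kappa$ close to $\kappa_\alpha$ completes the proof of Theorem 2. ∎

## Appendix E. Error with a Small Policy Model

**Proof of Theorem 3.** Expand the weights to first order around $\xi=0$. Episodes are independent and identically distributed, and the gradient bound times $\|x_i\|(\|x_i\|+\|y_i\|)$ is integrable. The uniform law of large numbers gives $A_\rho/n\to I$ in probability and

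$$\frac{B_\rho}{\sqrt n}=\frac{B_{\mathbf 1}}{\sqrt n}+\sum_{j=1}^p\sqrt n\,\hat\xi_j\,M_j+o_P(1),$$

where $M_j=\mathbf E\big[\partial_{\xi_j}(\pi_e/\pi_\xi)|_{\xi=0}\;a\,xx^T\big]$ is deterministic. In particular $\sqrt n\,A_\rho^{-1}B_\rho=B_\rho/\sqrt n+o_P(1)$.

By the central limit theorem, $B_{\mathbf 1}/\sqrt n$ converges in distribution to a centered Gaussian symmetric matrix $H$. For symmetric $S$,

$$\mathbf E\langle H,S\rangle^2=\mathbf E(x^TSx)^2=2\|S\|_F^2+(\operatorname{tr}S)^2 .$$

The covariance of $H$ thus has eigenvalue $d+2$ in the direction of $I$ and eigenvalue $2$ on $\mathbb S$. Its trace is $d(d+2)$, which gives the claim for $n\mathcal E(\mathbf 1)$.

Let $Q$ be the orthogonal projection onto the complement of the span of $M_1,\dots,M_p$. Then $Q(\sqrt n\,A_\rho^{-1}B_\rho)$ converges in distribution to $QH$. A subspace of dimension at most $p$ carries variance at most $(d+2)+2(p-1)=d+2p$. By Fatou's lemma,

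$$\liminf_{n\to\infty}\ nd\,\mathbf E\,\mathcal E(\rho)\ge\mathbf E\|QH\|_F^2\ge d(d+2)-(d+2p).$$

Dividing by $d$ proves the theorem. ∎
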